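# Worst-case tour lengths for milling grid regions with holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a shortest tour can be in a connected grid graph that has holes but no local cut vertices. For N nodes, Arkin, Fekete and Mitchell proved the upper bound 1.325N and showed that the constant cannot be lower than 6/5. We close this gap. With h holes and n corners, there is always a tour of length at most N + min{(N − 4h − 4)/5, n/4}, and hence less than 6N/5.

We construct examples attaining N + ⌊n/4⌋ for every feasible pair (n, h). We also show that, among such graphs with h holes and at most N nodes, the largest excess of a shortest tour over the number of nodes is

min{(N − 4h)/5, N − 8h} − Θ(√(h+1)),

provided N ≥ 8h + C√(h+1) for an absolute constant C. Finally, if only cut vertices are excluded, rather than local cut vertices, then length 31N/23 − O(1) can be necessary, so even the bound 4N/3 fails.

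## 1. Introduction

Suppose that a pocket made of N unit pixels is to be machined by a unit square cutter, which moves between adjacent pixels and must return to its starting point. At least N moves are needed, and every further move is spent on a pixel that has already been cut. How many wasted moves can the shape of the pocket force?

A corridor one pixel wide forces about N of them, so the question is of interest for pockets without such narrow passages. The answer is known for pockets without holes. Holes appear to make matters worse, since the boundary of each one must be connected to the rest of the tour. We show that they in fact lower the worst case, and we determine by how much.

### 1.1. Related work

Ntafos [10] showed that a grid graph without holes or cut vertices has a tour of length at most 4N/3. Arkin, Fekete and Mitchell [2, Theorem 5] improved this to (6N − 4)/5 and showed that the constant 6/5 is tight. For graphs with holes and without local cut vertices, they obtained 1.325N [2, Theorem 7]. The additional N/8 pays for joining subtours. We know of no later improvement; Fekete et al. [4] used this bound in 2023 to construct tours for a circular cutter.

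Grid graphs without local cut vertices are called *polygonal* in the classification of Arkin et al. [1]. Demaine and Rudoy [3] proved that Hamiltonicity is NP-complete for them. They also proved that a polygonal grid graph is Hamiltonian if all of its nodes lie on the boundary.

There are approximation schemes for the TSP in planar graphs [5,8]. These compare a tour with the optimum, and do not bound the optimum in terms of N. A bound of the latter kind is due to Mömke and Svensson [9]: a 2-connected graph of maximum degree 3 has a tour of length at most 4N/3.

### 1.2. Main results

Define the *waste* ω(G) of a graph G to be the length of a shortest tour minus the number of nodes. Let W(N, h) be the largest waste of a polygonal grid graph with at most N nodes and exactly h holes, and put

F(N, h) = min{(N − 4h)/5, N − 8h}.

Our results are as follows.

- For all h ≥ 0 and all even n ≥ 4h + 4, we construct a polygonal grid graph with h holes, n corners and waste at least ⌊n/4⌋. We also show that W(N, h) ≥ F(N, h) − C√(h+1) whenever N ≥ 8h + C√(h+1) (Theorem 1).
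- Every polygonal grid graph with I internal nodes has waste at most min{(N − 4h − 4)/5, n/4, I} (Theorem 2). Thus the constant 1.325 can be lowered to 6/5, and no further. The case I = 0 is the Hamiltonicity theorem of [3].
- The error term in our examples is unavoidable: every polygonal grid graph has waste at most F(N, h) − √(h+1)/225 (Theorem 3).
- There are 2-connected grid graphs, with local cut vertices, in which every tour has length at least 31N/23 − O(1) (Theorem 4). So the bound 4N/3 of [9,10] does not extend to all 2-connected grid graphs.

In terms of the hole density η = h/N, the leading term of the worst-case tour length is N·min{(6 − 4η)/5, 2 − 8η}. The coefficient falls linearly from 6/5 at η = 0 to 10/9 at η = 1/9, and then linearly to 1 at η = 1/8.

Our tours are built with the tools of [2]: contours, pairs of rows, detours, and exchanges of parallel edges. We average over the two ways of pairing rows, as in the shifting technique [6]. The main new ingredients are a weighting of the nodes that makes this average tight, and an argument that joining the subtours needs no separate budget. We do not rely on the bounds of [2].

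## 2. Preliminaries

A *grid graph* G is a finite induced subgraph of the integer grid. A *tour* is a closed walk that visits every node. A *cell* is a unit square whose four corners are nodes, and a *hole* is a bounded face that is not a cell. Following [2], a node is a *local cut vertex* if deleting it disconnects G or decreases the number of holes. We call G *polygonal* if it is connected, has at least three nodes, and has no local cut vertex.

Consider the angles between consecutive edges at a node v, and suppose that two of them lie in faces that are not cells. If these faces coincide, then v is a cut vertex. If they differ, deleting v merges them and decreases the number of holes. Conversely, a node with at most one such angle is not a local cut vertex.

In a polygonal grid graph, each node therefore belongs to one cell, two adjacent cells, three cells or four cells. We call it *convex*, *flat*, *reflex* or *internal*, respectively. The union of the cells is a rectilinear polygon bounded by h + 1 disjoint cycles of G, the *contours*.

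A *side* is a maximal straight path in a contour. The *corners* are the convex and reflex nodes, and n denotes their number. This is also the number of corners of the pocket formed by the pixels centered at the nodes. It is even and at least 4h + 4, and there are n/2 horizontal sides. A contour edge is *bare* if neither of its endpoints is convex.

**Lemma 1.** *Let G be polygonal.*

*(a) A side with two reflex ends has length at least 2.*

*(b) The leftmost nodes of the contour of a hole lie on vertical sides that have two reflex ends and have their cells on the left. The same holds in the other three directions. In particular, the contour has at least four vertical and four horizontal bare edges.*

**Proof.** (a) Reflex nodes have degree 4. If two of them are adjacent, both unit squares on their common edge are cells, so this edge is not a contour edge.

(b) A leftmost node has no contour edge going left, so it lies on a vertical side. The hole is enclosed by the contour, so it lies to the right of this side. At both ends of the side the contour continues to the right, so both ends are reflex. All edges of the side are bare, and by (a) there are at least two. □

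## 3. Lower bound constructions

**Theorem 1.** *(a) For every h ≥ 0 and every even n ≥ 4h + 4, there is a polygonal grid graph with h holes, n corners and waste at least ⌊n/4⌋.*

*(b) There is an absolute constant C such that W(N, h) ≥ F(N, h) − C√(h+1) whenever N ≥ 8h + C√(h+1).*

**Proof.** We use the standard checkerboard argument (see [7]). Call (x, y) *black* if x + y is even, and *white* otherwise. A tour alternates colors, so the waste is at least the number of black nodes minus the number of white nodes.

Let X, Y ≥ 2 be even. Let P be a set of h grid points in [2, X − 2] × [2, Y − 2], at pairwise L∞ distance at least 3. Take the grid points of [0, X] × [0, Y] and delete P. Then attach a *staircase* of d ≥ 0 steps, by adding the 3 × 3 blocks of points centered at (X + i, Y + i) for 0 ≤ i < d.

No node has two angles outside the cells, so the resulting graph G is polygonal. It has h holes and 4 + 4h + 4d corners. The rectangle has one more black point than white points, and each step adds three black nodes and two white nodes. Hence

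ω(G) ≥ 1 + d + (number of white points of P) − (number of black points of P).  (1)

For X = Y = 2 and P = ∅, this gives the hole-free lower bound of 6/5 already known from [2].

(a) Take X = 4h + 6, Y = 8, P = {(6 + 4i, 5) : 0 ≤ i < h} and d = ⌊n/4⌋ − h − 1. All points of P are white, so (1) gives waste at least ⌊n/4⌋. If n ≡ 2 (mod 4), also delete the four nodes in [0, 1]². This adds two corners and preserves the color difference.

(b) Let t = ⌈√(h+1)⌉ and X = 30t + 4, and write h = h₁ + h₂. We choose P from the columns 2 ≤ x ≤ 30t + 1 using two patterns, each filled row by row from left to right.

*Sparse pattern.* Take the first h₁ points with y ≥ 2 and x ≡ 3y + 1 (mod 10). They are all white. Two of them whose rows differ by 0, 1 or 2 have columns differing by at least 10, 3 or 4, respectively. A full row holds 3t points, so no row above y₁ = 1 + ⌈h₁/(3t)⌉ is used.

*Dense pattern.* Take the first h₂ points with 3 | x and y ∈ {y₁ + 3, y₁ + 6, …}. A full row holds 10t points of alternating colors, so the black points outnumber the white ones by at most one. No row above y₂ = y₁ + 3⌈h₂/(10t)⌉ is used.

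Let Y be the even number in {y₂ + 2, y₂ + 3}. Since h < t², the number of points in the rectangle is at most

(30t + 5)(h₁/(3t) + 3h₂/(10t) + 9) ≤ 10h₁ + 9h₂ + 320t.

So G has at most 8h + h₁ + 5d + 320t nodes, and (1) gives ω(G) ≥ h₁ + d.

Put A = N − 8h − 320t, which is nonnegative if C is large enough. Choose h₁ = min{h, A} and d = ⌊(A − h₁)/5⌋. Then G has at most N nodes, and

ω(G) ≥ min{A, (A + 4h)/5} − 1 ≥ F(N, h) − 320t − 1. □

## 4. TSP on polygonal grid graphs

We now prove upper bounds to match these examples.

**Theorem 2.** *Let G be a polygonal grid graph with N nodes, h holes, n corners and I internal nodes. In time O(N), one can find a tour of G of length at most*

N + min{(N − 4h − 4)/5, n/4, I}.

The proof divides G into pairs of rows and assigns a cost to each piece. Lemma 2 turns these costs into tours, and Lemma 3 bounds them.

*Ladders.* A *ladder* is a maximal horizontal run of cells. Its nodes form an upper and a lower *rail*, and *columns* numbered 0, …, m from left to right. Columns 0 and m are its *end* columns, and the others are *inner*. The vertical edge in a column is its *rung*. The two end rungs are contour edges, and the inner rungs are not.

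The *parity* of a ladder is that of the y-coordinate of its lower rail. Ladders of the same parity are node-disjoint. Each internal node lies in an inner column of exactly one ladder of each parity.

The cells along a horizontal side belong to a single ladder, and we call it a side *of* that ladder. Sides on the same rail are disjoint. An end of such a side is convex if it lies in an end column, and reflex otherwise. A node in an inner column is internal exactly when it lies on no side of the ladder.

*Clusters.* Two sides of a ladder *meet* if they share a column, and their shared columns form an *overlap*. The meeting relation defines a bipartite interval graph, which is a forest. We call its components *clusters*. A cluster occupies an interval of at least two columns.

A cluster with k sides has k − 1 pairwise disjoint overlaps. Its remaining inner columns form k possibly empty intervals, the *slots*. These lie before the first overlap, between consecutive overlaps, and after the last overlap. Each column of a slot contains exactly one internal node. Any two consecutive columns of a cluster are covered by a common side, so a nonempty slot lies along a single side.

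A slot is *odd* if it has an odd number of columns. The first or last column of a cluster is *blunt* if it is inner and lies in an overlap. In that case k ≥ 2, and the first or last slot, respectively, is empty. Thus a cluster with u odd slots and b blunt columns satisfies

u + b ≤ k.  (2)

*Blocks and costs.* The inner columns outside the clusters contain two internal nodes each. A maximal interval of such columns is a *doubleton run*. An end column lies outside the clusters exactly when its rung is bare, and we then call it a *bare end*. The clusters, doubleton runs and bare ends are the *blocks* of the ladder. They partition its columns; see Fig. 1.

```
*   *===*===*   o   o   o   *===*===*   o   *
|                                           |
*   o   *===*===*   o   o   *===*===*===*===*
0   1   2   3   4   5   6   7   8   9   10  11
```

*Fig. 1. A ladder with its contour edges. Internal nodes are marked o. The blocks are the bare end 0, the cluster 1–4, the doubleton run 5–6 and the cluster 7–11. The odd slots are {1}, {4} and {10}. Column 7 is blunt.*

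The *cost* c(Λ) of a ladder Λ is its number of odd slots plus its number of blunt columns that are adjacent to a doubleton run. For p ∈ {0, 1}, let c_p be the total cost of the ladders of parity p.

**Lemma 2.** *For each p, a tour of length at most N + c_p can be found in time O(N).*

**Proof.** We build a multigraph H. Start with all the contours, and do the following in each ladder of parity p.

1. In each slot, pair up consecutive columns from the left. For each pair, replace the contour edge between the two columns by the other three edges of its cell. If a column is left over, add two copies of its rung.
2. For each doubleton run, add the cycle around it. For a run of one column, this cycle consists of two copies of the rung.

Every node now has positive even degree, and the nodes of each contour lie in one component. The number of edges is N plus the number of odd slots in ladders of parity p. The first and last column of each block has its rung in H, unless that column is blunt.

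Call a cell a *link* in either of two cases:

- it lies between two consecutive blocks of a ladder of parity p, and neither of its columns is blunt;
- it forms an entire ladder of the other parity.

Both rungs of a link are in H. A rung belongs to two links only if it is that of a one-column doubleton run, and then H has two copies of it. So each link can be given its own two edges of H.

Process the links in turn. If the two rungs of a link lie in different components, replace them by the two horizontal edges of the cell. Degrees are preserved. A graph with even degrees has no bridge, so the exchange merges the two components and splits neither. At the end, the four nodes of every link lie in one component.

Let K be a component that does not contain the nodes of the outer contour, and let x* be the least x-coordinate in K. We claim that K contains a doubleton run with a blunt column immediately to its left.

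Suppose first that K has a contour node at x*. By Lemma 1(b), K contains the nodes of a vertical side at x* that has two reflex ends and has its cells on the left. Two consecutive edges of this side are the bare right end rungs of ladders Λ and Λ′, where Λ has parity p and Λ′ does not.

The next-to-last column of Λ lies at x* − 1, so it is outside K. The last cell of Λ is therefore not a link, and this column is blunt. Hence both rails of Λ have contour edges between x* − 2 and x* − 1. One of these edges borders the row of Λ′, so that row has no cell between x* − 2 and x* − 1. Thus Λ′ is a single cell, which is a link. But then K has a node at x* − 1, a contradiction.

So all nodes of K at x* are internal. None is in a slot, since an internal node in a slot is connected to the contour node in its column. Hence K contains a doubleton run that begins at x*. The cell to its left is not a link, so the preceding column is blunt. This proves the claim.

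By symmetry, K also contains a doubleton run with a blunt column immediately to its right. A blunt column is adjacent to at most one doubleton run. Therefore, if H has κ + 1 components, at least 2κ blunt columns are counted in c_p.

Since G is connected, we can connect H by adding κ doubled edges. An Euler tour of the result has length at most N + c_p. All steps take linear time; the links to be exchanged can be taken from a spanning forest of the graph that they define on the initial components. □

*Weights.* Every node lies in one or two ladders. Call it *private* if it lies in only one. Give private nodes weight 2 and all other nodes weight 1. Write w(·) for the total weight of the nodes in a set of columns. Then the weights of all ladders add up to 2N.

Every horizontal side contains a private node. Indeed, a convex end is private. A side without a convex end has a flat node by Lemma 1(a), and this node is private.

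Define the *surplus* of a cluster Z with u odd slots and b blunt columns to be

s(Z) = w(Z) − 5u − 4b.

**Lemma 3.** *Every cluster has nonnegative surplus.*

**Proof.** Let Z have k sides. Mark one column in each overlap and one in each odd slot, and let r be the number of unmarked columns of Z. There are k − 1 + u + r columns and at least k private nodes, so w(Z) ≥ 3k + 2u + 2r − 2. Equivalently,

s(Z) ≥ 3(k − u − b) + 2r − 2 − b.  (3)

The first term is nonnegative by (2). We use two observations, together with their mirror images.

(i) *If the first column of Z is blunt, then either its overlap has at least three columns, or Z consists of columns m − 1 and m.* Two sides start in the blunt column. If one of them has length 1, it ends in column m, by Lemma 1(a).

(ii) *If k ≥ 2 and the first slot is a single column, then either column 0 is an unmarked column of Z outside the overlaps, or the first overlap contains an unmarked column.* The first slot is nonempty, so column 0 is in no overlap. If column 0 is not in Z, then Z begins with the slot, at a column a > 0. A second side starts at a + 1 and covers a + 2. The side starting at a also covers a + 2, by Lemma 1(a). So the first overlap has at least two columns.

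Suppose that b ≥ 1. By (i), either r ≥ 2, and then (3) gives s(Z) ≥ 2 − b ≥ 0; or Z has two columns, with u = 0, b = 1 and w(Z) ≥ 4.

Suppose that b = 0. By (3), we are done unless k = u and r = 0. In that case every slot is a single column. If k ≥ 2, this contradicts (ii). If k = 1, it contradicts the fact that Z has at least two columns. □

**Proof of Theorem 2.** By Lemma 2, it suffices to bound min{c₀, c₁}.

Each odd slot contains an internal node. Each doubleton run contains at least two internal nodes and is adjacent to at most two blunt columns. Hence c_p ≤ I.

By (2), the cost of a ladder is at most its number of sides. Hence c₀ + c₁ ≤ n/2.

For the remaining bound, let β(Λ) be the number of bare ends of Λ. A bare end has weight at least 2. A doubleton run also has weight at least 2, so it can give one unit to each adjacent blunt column. By the definition of surplus,

5c(Λ) + 2β(Λ) + Σ s(Z) ≤ w(Λ),  (4)

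where the sum is over the clusters of Λ. By Lemma 3, 5c(Λ) + 2β(Λ) ≤ w(Λ).

We can gain 4 in this inequality for a topmost ladder. Its upper rail is a single side, so it has no bare ends or doubleton runs, and each column has weight at least 3. If it has u odd slots, it has at least max{2, 2u + 1} columns. Thus w(Λ) ≥ 5u + 4 = 5c(Λ) + 4. The same holds for a bottommost ladder. If one ladder is both topmost and bottommost, it has cost 0 and weight at least 8.

By Lemma 1(b), there are at least 4h bare ends in total. Summing over all ladders gives

5(c₀ + c₁) ≤ 2N − 8h − 8. □

Together with Theorem 1(a), this settles the worst case in terms of the number of corners.

**Corollary 1.** *For h ≥ 0 and even n ≥ 4h + 4, the largest waste of a polygonal grid graph with h holes and n corners is exactly ⌊n/4⌋.*

Fekete et al. [4, Theorem 13] show that, for a polyomino with N > 5 pixels, a grid tour of length L yields a lawn mowing tour for a disk of diameter 1 of length at most γL, where γ ≈ 1.32566. For polyominoes with holes they deduce the bound 1.7565N. Theorem 2 improves it.

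**Corollary 2.** *A polyomino with N > 5 pixels whose grid graph is polygonal can be mowed by a disk of diameter 1 along a tour of length at most 1.591N.*

## 5. Tightness of the error term

The examples of Theorem 1(b) lose a term of order √h along the boundary of the rectangle. We show that no other arrangement of the holes avoids such a loss.

**Theorem 3.** *Every polygonal grid graph G with N nodes and h holes satisfies*

ω(G) ≤ F(N, h) − √(h+1)/225.

The idea is that, when (4) is nearly tight, almost all holes line up in a few vertical chains and also in a few horizontal chains. We first examine equality in Lemma 3.

**Lemma 4.** *Suppose that s(Z) = 0 and that Z contains a side of length 2 with two reflex ends. Then Z has exactly two sides, and all their ends are reflex.*

**Proof.** We use the notation and observations from the proof of Lemma 3.

Suppose that b ≥ 1. Since Z has at least three columns, (i) shows that each blunt column lies in an overlap with at least two unmarked columns. Then (3) forces b = r = 2. So the first and last overlaps coincide, k = 2, and Z contains no end column.

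Suppose that b = 0. Then (3) forces k = u and r ≤ 1, so every slot is a single column. If k = 1, the given side would produce a slot of three columns. Hence k ≥ 2, and (ii) applies at both ends of Z. As r ≤ 1, both applications must give the same unmarked column. So again the first and last overlaps coincide, and Z contains no end column. □

**Proof of Theorem 3.** Each hole has at least eight contour nodes. The outer contour encloses area at least h + 1, so it has at least 4√(h+1) nodes. By Theorem 2,

ω(G) ≤ I ≤ N − 8h − 4√(h+1).

Put Δ = N − 4h − 5ω(G), so that Δ ≥ 4 by Theorem 2. It remains to show that h + 1 ≤ (45Δ)².

Let β ≥ 4h be the number of vertical bare edges. Summing (4) over all ladders and using c₀ + c₁ ≥ 2ω(G), we obtain

2(β − 4h) + Σ s(Z) ≤ 2Δ.

So at most 2Δ clusters have positive surplus, and β ≤ 4h + Δ. The same holds after rotating G through a right angle. In particular, G has at most 8h + 2Δ bare edges.

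Call a hole *regular* if its contour has exactly eight bare edges, the minimum allowed by Lemma 1(b). At most 2Δ holes are irregular. Consequently, at most 8·2Δ + 2Δ = 18Δ bare edges lie outside the contours of regular holes.

*The shape of a regular hole.* By Lemma 1(b), a regular hole has one extreme side in each of the four directions, of length 2. We call these sides its *tips*. They contain all of its bare edges, so no other side of the hole has two reflex ends.

The contour of a hole has four more reflex corners than convex corners. Counting the ends of sides, it has four more sides with two reflex ends than sides with two convex ends. Thus every side of a regular hole, other than the tips, has one end of each kind. Having no bare edge, such a side has length 1.

The tips are therefore joined by four staircases of unit steps. Since the contour closes up, opposite staircases have equally many steps. In unit moves up, right, down and left, the contour reads

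UU (RU)^i RR (DR)^j DD (LD)^i LL (UL)^j

for some i, j ≥ 0. It is symmetric about a center z. The midpoints of its top and bottom tips are z ± (e, f), where e = (i − j)/2 and f = (i + j)/2 + 1. In particular,

|e| ≤ f − 1.  (5)

*Matching the tips.* Consider the horizontal tips of all regular holes, as sides of their ladders. A tip occupies three columns, so it meets at most two other tips. The meeting relation thus divides these tips into paths. Match consecutive tips along each path, leaving one tip unmatched if the path has an odd number of tips. There are two kinds of odd path.

(1) *The path meets a side that is not a tip and has a bare edge.* Such a side does not belong to a regular hole. If it has ℓ ≥ 1 bare edges, it occupies at most ℓ + 3 ≤ 4ℓ columns, and so meets at most 4ℓ tips. There are at most 4·18Δ = 72Δ paths of this kind.

(2) *The path meets no such side.* Its cluster then has positive surplus. Otherwise, by Lemma 4, the cluster would consist of two sides with bare edges, and the path would be even or of the first kind.

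Either the path is the whole cluster, or it meets a side without bare edges. Such a side has length at most 2 and reaches an end column. A ladder has at most four of these sides, and each meets at most two tips. Hence a cluster contains at most eight paths of the second kind, and there are at most 16Δ of them in all.

So at most 88Δ horizontal tips are unmatched.

*Chains.* Each matched pair consists of the top tip of one hole and the bottom tip of another, one unit higher. The matching therefore partitions the regular holes into *vertical chains*. Each chain has two unmatched horizontal tips, so there are at most 44Δ chains.

The midpoints of two matched tips differ by at most 2 in the x-direction. Consider two consecutive holes of a chain, with parameters (e, f) and (e′, f′). From the first center to the second, y increases by f + f′ + 1. By (5), x changes by at most |e| + |e′| + 2 ≤ f + f′. Hence the centers of any two holes in a vertical chain differ strictly more in y than in x.

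The same argument for the rotated graph partitions the regular holes into at most 44Δ *horizontal chains*. In each of these, any two centers differ strictly more in x than in y. A vertical and a horizontal chain thus share at most one hole. It follows that

h + 1 ≤ (44Δ)² + 2Δ + 1 ≤ (45Δ)². □

**Corollary 3.** *There is an absolute constant C such that, for all h ≥ 0 and N ≥ 8h + C√(h+1),*

W(N, h) = min{(N − 4h)/5, N − 8h} − Θ(√(h+1)).

## 6. TSP on grid graphs with local cut vertices

Without holes, it is enough to exclude cut vertices. With holes, the classical example of three long paths between two nodes is 2-connected and requires length about 4N/3. We show that grid graphs can be worse still, by inserting gadgets along the three paths.

**Theorem 4.** *For every q ≥ 1, there is a 2-connected grid graph with N = 138q + 88 nodes in which every tour has length at least 186q − 2 = 31N/23 − O(1).*

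**Proof.** The gadget is the grid graph with 35 nodes shown in Fig. 2. Its terminals are a = (0, 0) and z = (1, 1).

```
y = 6    .  o  o  o  o  o  o
y = 5    o  o  o  .  o  .  o
y = 4    o  o  .  .  o  .  o
y = 3    o  .  .  .  o  o  o
y = 2    o  o  o  o  .  .  o
y = 1    o  .  .  o  .  o  z
y = 0    o  o  o  o  o  a  o

x =     -5 -4 -3 -2 -1  0  1
```

*Fig. 2. The gadget. Dots are absent points.*

The gadget consists of a 4-cycle with opposite nodes a and z, together with a chain from a to z. In order, the chain consists of two edges, a 10-cycle, two edges, two 4-cycles, two edges, a 10-cycle and two edges. Each cycle is entered and left at opposite nodes. We call the eight edges outside these cycles *single*.

A *strand* consists of q gadgets, translated by (7i, 7i) for 0 ≤ i < q. Each is followed by a *connector* of 12 edges, which leaves z, goes six units right, and then goes six units up. A strand has 46q + 1 nodes and runs from (0, 0) to (7q, 7q).

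A strand lies in the band −11 ≤ x − y ≤ 6. Its translates by (0, 0), (20, 0) and (40, 0) are therefore disjoint and mutually nonadjacent. Join their upper ends by adding the nodes (x, 7q + 1) for 7q ≤ x ≤ 7q + 40. Join their lower ends by adding (0, −1), (20, −1), (40, −1) and the nodes (x, −2) for 0 ≤ x ≤ 40. The resulting graph has 138q + 88 nodes. It is 2-connected, because the gadget is.

Fix a tour, and consider how often it uses each edge. Every cut is crossed a positive even number of times. Call a set of ℓ edges a *series* if any two of them form a cut. In a series, all multiplicities have the same parity and at most one is zero. Their sum is thus at least ℓ if they are odd, and at least 2ℓ − 2 if they are even.

The eight single edges of a gadget form a series, and so does each five-edge half of a 10-cycle. Each of the three 4-cycles has two opposite nodes of degree 2, so it contributes at least 4 to the length of the tour. There are two cases.

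- The single edges have odd multiplicity. Each 10-cycle then has one odd half and one even half. The gadget contributes at least 8 + 2(5 + 8) + 12 = 46.
- The single edges have even multiplicity. Each half of a 10-cycle contributes at least 5. The gadget contributes at least 14 + 20 + 12 = 46.

The 12q connector edges of a strand also form a series. One connector edge from each strand gives a cut of three edges, so at least one strand has even multiplicities. The length of the tour is therefore at least

3·46q + 12q + 12q + (24q − 2) = 186q − 2. □

## 7. Conclusion

For grid graphs without local cut vertices, we have determined the worst-case waste exactly in terms of corners and holes, and up to the constant in the second-order term in terms of nodes and holes. Some questions remain.

1. What is the smallest constant c such that every 2-connected grid graph has a tour of length cN + O(1)? Theorem 4 shows that c ≥ 31/23. We have not optimized the gadget.
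2. What is the coefficient of √h in Corollary 3, as a function of the hole density?
3. What is the sharp bound for connected grid graphs with a prescribed number of local cut vertices?
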